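# Symmetric and Asymmetric Tensor PCA Are Computationally Equivalent at Even Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor PCA has two standard forms: the symmetric model, with signal $\lambda v^{\otimes k}$, and the asymmetric model, with signal $\lambda v_1\otimes\cdots\otimes v_k$. Known efficient algorithms need $\lambda$ of order $N^{1/4}$, where $N$ is the number of entries, whatever the symmetry or shape of the array. We relate these models by reductions in both directions that leave $N$ unchanged.

Take Gaussian noise, uniformly random factors, and any even $k\ge4$. A polynomial-time algorithm beats $N^{1/4}$ by some power of $N$ in the symmetric model if and only if one does in the asymmetric model of the same order. This holds for detection, partial recovery, and exact recovery. Both models are also equivalent to the three-way model of shape $n\times n^{k/2-1}\times n^{k/2}$, where recovery refers to the first factor. For odd $k$, the symmetric model is equivalent to a three-way model with signal $\lambda v\otimes a\otimes a$.

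We also identify a parity obstruction. Unless the asymmetric model is itself easy below $N^{1/4}$, no efficient map turns it into an odd-order symmetric instance near the threshold whose spike is correlated with an original factor.

## 1 Introduction

A basic task in the analysis of multiway data is to find a rank-one signal in a noisy array. The spiked tensor model of Montanari and Richard [19] is the standard setting for this task:

$$X=\lambda\, v_1\otimes\cdots\otimes v_d+Z. \tag{1.1}$$

The factors $v_j$ are unit vectors, and $Z$ has $N$ independent standard Gaussian entries. Much of the work in computer science and statistical physics takes all factors equal. Much of the work in statistics takes them to be unrelated.

Tensor unfolding [19, 14, 2] and partial tracing [13] both succeed when $\lambda$ is of order $N^{1/4}$. Feldman and Donoho [9] located their thresholds exactly. For a wide range of shapes, the unfolding threshold depends only on $N$. Partial tracing, which requires a symmetry of the signal, has the same threshold as unfolding, which does not. More polynomial time improves the constant [18, 15], but an improvement by a power of $N$ is conjectured to be impossible [17].

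These findings concern particular algorithms. Could some other algorithm exploit symmetry, or the many axes that an unfolding discards? In a restricted model of computation, symmetry does help: it lowers the sample size needed by statistical query algorithms [8].

One direction of the comparison is easy. Merging axes and rotating them independently turns a symmetric instance into an asymmetric one with fewer axes. We show that, at even order, this operation can be reversed efficiently.

### 1.1 Results and related work

Write $\lambda=\tau N^{1/4}$. Our contributions are as follows.

- **Symmetrization (Section 2).** For even $k\ge4$ and $n^{-1/10}\le\tau\le1$, we map an asymmetric instance in $(\mathbb R^n)^{\otimes k}$ to a symmetric instance in the same space. The total variation error is $o(1)$, and $\tau$ becomes a constant multiple of $(\tau/\log n)^{2k}$. With a larger fixed exponent, the input may have as few as three axes.
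- **Equivalence (Section 3).** For uniformly random factors and even $k$, all patterns of symmetry are equally hard, in the sense of beating $N^{1/4}$ by a power. The same class contains every partial unfolding that keeps one original axis and has no axis longer than $\sqrt N$. For odd $k$, the symmetric model is equivalent to each model with $n^k$ entries whose axes, other than one of length $n$, come in pairs with equal factors.
- **Odd orders (Section 4).** For cubic arrays, and assuming hardness of the input model, these are exactly the cases in which symmetrization can retain the first factor.

Reductions to tensor PCA from hypergraph versions of planted clique were given by Zhang and Xia [21] and by Brennan and Bresler [3]. The closest work is that of Bresler and Harbuzova. In [4] they prove an equivalence between sparse spiked covariance and spiked Wigner matrices over part of the parameter range. In [5] they reduce symmetric tensor PCA of order $\kappa$ to even order $k$ when $\kappa>3k/2$. Those tensor reductions lose a power of the number of entries and run in one direction. An equivalence at a fixed order cannot afford that loss. As a by-product, our construction also improves their condition to $\kappa>k$.

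Several ingredients come from earlier work. Cloning and the restoration of white noise after a linear map are standard in average-case reductions [3]. Using one independent piece of the data to choose a linear map for another appears in [4] and in the analysis of partial tracing in [9]. Our norm bound is an iterated Khintchine inequality [11, 1], and the role of minimum cuts in random tensor networks is familiar from [12]. Section 4 uses invariant theory as in [16], and uses added noise to pass from general algorithms to low-degree ones, in the spirit of [20].

The new step is to arrange the reduction so that every visible error is a perturbation of a single factor. Such errors can be absorbed into the spike.

### 1.2 Models and notation

A *model* is specified by positive integer weights $w_1=1,w_2,\dots,w_d$ and a partition of the $d$ axes into classes. Axes in one class have equal weight and are called *tied*. Axis $j$ has length $n^{w_j}$, and tied axes carry the same factor. We put

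$$\kappa=\sum_{j=1}^d w_j,\qquad N=n^\kappa,\qquad S=v_1\otimes\cdots\otimes v_d,\qquad X=\lambda S+Z,\qquad \lambda=\tau N^{1/4}. \tag{1.2}$$

The model is fixed and $n\to\infty$. Unless stated otherwise, factors of different classes are independent and uniform on their spheres. We call a model

- *cubic* if every weight is one;
- *balanced* if every weight is at most $\kappa/2$;
- *traceable* if axes $2,\dots,d$ can be split into tied pairs.

The *symmetric* and *asymmetric* models of order $k$ are the cubic models with $d=k$ and with one class and $k$ classes, respectively.

*Detection* means distinguishing $X$ from $Z$ with error probability $o(1)$. A unit vector $\hat v$ achieves *partial recovery* if $|\langle\hat v,v_1\rangle|\ge c$ with probability $1-o(1)$, for a constant $c>0$. It achieves *exact recovery* if $|\langle\hat v,v_1\rangle|\to1$ in probability.

A task is *tractable below threshold* if, for some $\varepsilon>0$, a randomized polynomial-time algorithm performs it at $\tau=n^{-\varepsilon}$. As usual for Gaussian reductions, algorithms use real arithmetic and may sample Gaussian variables.

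We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ are the spectral, Frobenius and Schatten norms. The orthogonal projection onto symmetric tensors is $\mathrm{Sym}$. The letters $W,W'$ denote standard Gaussian arrays independent of everything they are added to. Constants implicit in $\lesssim$ and $O_P$ do not depend on $n$, $\tau$ or the factors.

### 1.3 Gaussian preliminaries

For a linear map $B$ with $\|B\|_2\le1$, define the randomized map

$$\mathcal A_B(Y)=BY+(I-BB^\top)^{1/2}W'. \tag{1.3}$$

It sends $\mathcal N(m,I)$ to $\mathcal N(Bm,I)$ for every $m$. We use three special cases repeatedly.

- $B=\rho I$ *weakens* the signal from $\lambda$ to $\rho\lambda$.
- $B=L^{-1/2}(I,\dots,I)^\top$ *clones* $X$ into $L$ copies with independent noise and strength $\lambda/\sqrt L$.
- $B=\mathrm{Sym}$ symmetrizes the mean. This also shows that symmetrizing the noise does not change the difficulty of the symmetric model.

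**Lemma 1.1** (noncommutative Khintchine inequality [6]). *Let $B_i$ be real matrices of equal size and let $g_i$ be independent standard Gaussians. Let $B_{\rm row}$ and $B_{\rm col}$ be the block row and block column formed from the $B_i$. For every integer $p\ge1$,*

$$\mathbf E\Big\|\sum_i g_iB_i\Big\|_{S_{2p}}^{2p}\le(2p)^p\Big(\|B_{\rm row}\|_{S_{2p}}^{2p}+\|B_{\rm col}\|_{S_{2p}}^{2p}\Big).$$

**Lemma 1.2.** *Let $m,m',B,a$ be deterministic, and let $g$ be a standard Gaussian vector independent of $W$.*

1. $\mathrm{TV}(m+W,\,m'+W)\le\|m-m'\|$.
2. $\mathrm{TV}(m+Bg+W,\,m+W)\le\|B\|_{S_4}^2$.
3. *If $g\in\mathbb R^n$, $\|B\|_2\le1$ and $a^2n\to0$, then $\mathrm{TV}(m+aB(g\otimes g)+W,\,m+W)\to0$, uniformly in $m$ and $B$.*

## 2 Symmetrization

Call a model *admissible for order $k$* if $3\le k\le\kappa$ and one of the following holds: $k$ is even and the model is balanced, or $k$ is odd and the model is traceable. An admissible model has at least three axes.

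**Theorem 2.1.** *Let the model be admissible for order $k$. There are an integer $L$ and a randomized polynomial-time map $X\mapsto T\in(\mathbb R^n)^{\otimes k}$ with the following properties.*

1. *If $\lambda=0$, then $T$ is exactly standard Gaussian.*
2. *Suppose $n^{-1/10}\le\tau\le1$. Uniformly over all fixed factors, the law of $T$ is within $o(1)$ in total variation of the law of*

$$\mu\,u^{\otimes k}+W,\qquad u=\frac{v_1+\sigma g}{\|v_1+\sigma g\|},\qquad g\sim\mathcal N(0,I_n). \tag{2.1}$$

*Here $\mu$ and $\sigma$ are explicit functions of $n$ and $\tau$ satisfying*

$$\mu=(1+o(1))\Big(\frac{\tau}{\sqrt L\,\log n}\Big)^{L}n^{k/4},\qquad \sigma\sqrt n\to0. \tag{2.2}$$

*If $\kappa>k$, then $\sigma=0$. For a cubic model with $\kappa=k$ even, one can take $L=2k$.*

When $k$ is odd, we first merge one axis from each tied pair into a second axis, and their partners into a third. The signal becomes $v_1\otimes a\otimes a$, with weights $1,(\kappa-1)/2,(\kappa-1)/2$. We assume from now on that this has been done, so the model is balanced in both cases. An axis of weight exactly $\kappa/2$ is called *heavy*. There is at most one, and it is not axis 1.

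### 2.1 Networks

A *network* is a finite multigraph, with loops allowed, whose half-edges are labelled by axes. The two halves of an edge have equal or tied labels, and the edge has the weight of those axes. Each vertex is either *open* or a *tensor vertex*. A tensor vertex has exactly one half-edge for each axis.

Place a tensor at each tensor vertex and contract along all edges. The result $F$ is an array indexed by the half-edges at the open vertices. If there are two open vertices $\mathsf r$ and $\mathsf c$, we view $F$ as a matrix with rows indexed at $\mathsf r$ and columns at $\mathsf c$.

Let $\omega$ be the total edge weight. For disjoint vertex sets, $w(P,Q)$ is the weight of the edges between them, and $\partial P=w(P,P^c)$.

**Lemma 2.2.** *Consider a network with open vertices $\mathsf r,\mathsf c$ and $m$ tensor vertices. Place $\lambda S$ on a set $A_0$ of tensor vertices, and place $\lambda S+Z_x$, with independent noise, at every other tensor vertex $x$. For every integer $p\ge1$,*

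$$\big(\mathbf E\|F\|_{S_{2p}}^{2p}\big)^{1/2p}\le(c_0\sqrt p)^m\,n^{\omega/2}\max_{(A,R,C)}\tau^{|A|}\,n^{-\partial A/4-(1-1/p)\,w(R,C)/2}. \tag{2.3}$$

*The maximum is over partitions of the vertices with $A\supseteq A_0$, $\mathsf r\in R$ and $\mathsf c\in C$. The constant $c_0$ is absolute, and $0^0=1$.*

The reduction uses a network with $L$ tensor vertices and a single open vertex $\mathsf r$. This vertex is joined along axis 1 to $k$ distinct tensor vertices, the *terminals*. The *cap* of a terminal consists of the terminal and, if there is a heavy axis, its neighbour along that axis. The remaining tensor vertices form the *core*.

**Lemma 2.3.** *For every model admissible for order $k$, there is such a network, with $L\ge6$ and with two core vertices $o,o'$, that satisfies the following.*

- **(N1)** *The caps are disjoint. Apart from the heavy edge inside a cap, no edge has both ends in the union of the caps.*
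- **(N2)** *Every nonempty proper vertex set $P$ has $\partial P\ge k$.*
- **(N3)** *Let $(A,R,C)$ be a partition with $\mathsf r\in R$. Suppose either that $o\in A$ and $o'\in C$, or that $o,o'\in A$ and $C$ contains a core vertex. Then $\partial A+w(R,C)\ge2k$.*

*For a cubic model with $\kappa=k$ even, one can take $L=2k$.*

The quantity $\partial A+w(R,C)$ is the total weight of the edges joining different parts.

### 2.2 The algorithm

For a tensor vertex $x$, let $F_x$ be the $n^k\times N$ matrix obtained by treating $x$ as the open vertex $\mathsf c$. Applying $F_x$ to the tensor at $x$ gives the value of the network. Put

$$\theta=(\log n)^{-L},\qquad \beta=\theta\,n^{(k-\omega)/2}. \tag{2.4}$$

**Algorithm 1.**

1. Clone $X$ into $L$ copies $X_x$, one for each tensor vertex.
2. Compute $M=\beta F_o$ from the copies other than $X_o$. If $\|M\|_2>1$, replace $M$ by zero.
3. Return $T=\mathcal A_{\rm Sym}(\mathcal A_M(X_o))$.

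The network has constant size, so the algorithm runs in polynomial time.

Given $M$, the output has white Gaussian noise. The difficulty is that its mean depends on the noise in the other $L-1$ copies. Condition (N3) makes the contribution of each core vertex statistically invisible. When $\kappa=k$, this argument cannot be extended to the terminals. Their noise, however, only changes $v_1^{\otimes k}$ into a product of $k$ slightly different vectors. After symmetrization, that product cannot be distinguished from the $k$th power of their average.

## 3 Computational equivalence

**Theorem 3.1.** *Consider a model with $N=n^k$ entries that is admissible for order $k$. Each of detection, partial recovery and exact recovery is tractable below threshold in this model if and only if it is tractable below threshold in the symmetric model of order $k$.*

*More precisely, an algorithm for the given model at $\tau=n^{-\varepsilon}$ yields one for the symmetric model at the same $\tau$. An algorithm for the symmetric model at $\tau=n^{-\varepsilon}$ yields one for the given model at $\tau=n^{-\varepsilon'}$, for every $0<\varepsilon'<\min(\varepsilon/L,1/10)$. Each reduction makes one call.*

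**Corollary 3.1.1.** *For even $k\ge4$, all cubic models of order $k$ are equivalent in this sense. In particular, the symmetric and asymmetric models are equivalent.*

In the asymmetric model, the axes can be permuted, so an algorithm that recovers $v_1$ recovers every factor.

**Corollary 3.1.2.** *For every $k\ge3$, the symmetric model of order $k$ is equivalent in the same sense to the following three-way model.*

| Order | Shape | Signal |
|---|---|---|
| $k$ even | $n\times n^{k/2-1}\times n^{k/2}$ | $\lambda\,v\otimes a\otimes b$ |
| $k$ odd | $n\times n^{(k-1)/2}\times n^{(k-1)/2}$ | $\lambda\,v\otimes a\otimes a$ |

*Here $v,a,b$ are independent uniform unit vectors, and recovery refers to $v$.*

For example, the problems with signals $v^{\otimes4}$ and $v_1\otimes v_2\otimes v_3\otimes v_4$ are both equivalent to the untied $n\times n\times n^2$ problem. At order three, $v^{\otimes3}$ is equivalent to $v\otimes a\otimes a$.

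Three axes are necessary. For a matrix with independent uniform factors and $\tau<1$, comparison with Gaussian moments bounds the second moment of the likelihood ratio by

$$\mathbf E\exp\big(\lambda^2\langle v_1,v_1'\rangle\langle v_2,v_2'\rangle\big)\le(1-\tau^4)^{-1/2}.$$

Such a matrix is therefore indistinguishable from noise when $\tau\to0$. A tensor spike remains statistically detectable down to $\lambda$ of order $\sqrt n$ [19].

When the order decreases, Theorem 2.1 preserves the factor exactly, so the prior is arbitrary.

**Theorem 3.2.** *Let $k\ge4$ be even, let $\kappa>k$, and fix any sequence of priors on the unit sphere of $\mathbb R^n$. If a task is tractable below threshold in the symmetric model of order $k$ with these priors, then it is tractable below threshold at order $\kappa$ with the same priors.*

For sign vectors, this transfers hardness of detection from every higher order to every even order $k\ge4$. It is the even-target, tensor PCA case of Conjecture 2.1 in [5], whose noise convention differs from ours only by constant factors. For even $\kappa$ a partial trace already suffices. The new cases have $\kappa$ odd, beginning with $5\to4$.

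## 4 Odd orders

In a symmetric tensor of odd order, tracing out all axes but one gives a vector whose overlap with the spike is of order $\tau n^{-1/4}$. A random vector has overlap of order $n^{-1/2}$. In a cubic model that is not traceable, any polynomial gain over a random vector breaks the threshold.

**Theorem 4.1.** *Consider a cubic model of order $k\ge3$ that is not traceable. Suppose that for some $\varepsilon,\eta>0$, a polynomial-time algorithm at $\tau=n^{-\varepsilon}$ returns a unit vector $y$ with*

$$|\langle y,v_1\rangle|\ge n^{-1/2+\eta}$$

*with probability $1-o(1)$. Then detection in this model is tractable below threshold.*

**Corollary 4.1.1.** *Consider a cubic model of order $k\ge3$ that is not traceable, and assume detection in it is not tractable below threshold. Fix an odd $k'\ge3$, constants $\varepsilon,c>0$, and $0\le\varepsilon'<1/4$. At $\tau=n^{-\varepsilon}$, no polynomial-time map $X\mapsto T$ makes $(v_1,T)$ within $o(1)$ in total variation of*

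$$(v_1,\ \mu u^{\otimes k'}+W),$$

*where $\mu\ge n^{k'/4-\varepsilon'}$, $W$ is independent of $(v_1,u)$, and the unit vector $u\in\mathbb R^n$ satisfies $|\langle u,v_1\rangle|\ge c$ with probability $1-o(1)$.*

Together with Theorem 2.1, this gives a dichotomy for hard cubic models. Such a model can be symmetrized at the same order, near the threshold and retaining its first factor, if and only if the order is even or the model is traceable.

## 5 Conclusion

At even order, symmetry does not affect whether the exponent $1/4$ can be improved in polynomial time. Neither does balanced unfolding that keeps one original axis. These statements need no hardness assumption, and they do not prove hardness.

The reductions replace $\tau$ by a power of $\tau/\log n$, so they do not compare sharp constants. At equal order they move the factor slightly, so they do not preserve discrete priors. Finally, Corollary 4.1.1 excludes only reductions that retain a factor. Whether the two standard models are equivalent at odd order by some other kind of reduction remains open.

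## Proofs

**Proof of Lemma 1.2.** The first distance equals $2\Phi(\|m-m'\|/2)-1$, where $\Phi$ is the standard normal distribution function. This is at most $\|m-m'\|$.

For the second, let $s_i$ be the eigenvalues of $BB^\top$. The relative entropy is $\frac12\sum_i(s_i-\log(1+s_i))\le\frac14\sum_is_i^2$. Now apply Pinsker's inequality.

For the third, applying $\mathcal A_B$ and translating reduces the claim to $m=0$ and $B=I$. Condition $g$ on the event $\mathcal E=\{\|g\|^2\le2n\}$, which has probability $1-o(1)$. Let $g'$ be an independent copy of the conditioned vector. The chi-square divergence from pure noise satisfies

$$1+\chi^2=\mathbf E\exp\big(a^2\langle g,g'\rangle^2\big)\le\mathbf P(\mathcal E)^{-1}(1-4a^2n)^{-1/2}\to1.$$

The inequality follows by dropping the conditioning on $g'$ and integrating over it. □

**Proof of Lemma 2.2.** Expand $F$ multilinearly into at most $2^m$ terms. In each term, a set $A\supseteq A_0$ carries $\lambda S$ and the other tensor vertices carry independent noise. By the triangle inequality, it suffices to bound one such term $F^A$.

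Apply Lemma 1.1 to one noise tensor at a time, conditionally on the rest. Each application moves the indices of one vertex either to the rows or to the columns. Therefore

$$\mathbf E\|F^A\|_{S_{2p}}^{2p}\le(2p)^{pm}\sum_{(R,C)}\|F^{A,R,C}\|_{S_{2p}}^{2p}.$$

Here $F^{A,R,C}$ is the deterministic coefficient matrix with rows indexed by the half-edges at $R$ and columns by those at $C$.

Up to permutations of rows and columns, this matrix is $\lambda^{|A|}$ times a Kronecker product with one factor for each edge. An edge of weight $w$ contributes as follows.

| Position of the edge | Factor | $S_{2p}$ norm |
|---|---|---|
| within $R$, or within $C$ | vectorized identity | $n^{w/2}$ |
| between $R$ and $C$ | identity matrix | $n^{w/(2p)}$ |
| exactly one end in $A$ | a unit vector $v_j$ | $1$ |
| within $A$ | $\langle v_j,v_j\rangle$ | $1$ |

Let $\omega_A$ be the weight of the edges within $A$. Since $\kappa|A|=2\omega_A+\partial A$, we have $\lambda^{|A|}=\tau^{|A|}n^{\omega_A/2+\partial A/4}$. Multiplying the factors gives

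$$\|F^{A,R,C}\|_{S_{2p}}=\tau^{|A|}\,n^{\omega/2-\partial A/4-(1-1/p)w(R,C)/2}.$$

There are at most $2^m$ pairs $(R,C)$, so (2.3) follows. □

**Proof of Lemma 2.3.** We first treat the cubic case, where the network is small and explicit.

*Cubic models with $\kappa=k$ even.* Take terminals $t_i$ and core vertices $x_i$, for $i\in\mathbb Z/k\mathbb Z$. For $a=1,\dots,k-1$, join $t_i$ to $x_{i+a}$ along axis $a+1$. Along axis 1, join each $t_i$ to $\mathsf r$, and match $x_0x_1,\ x_2x_3,\dots$. Put $o=x_0$ and $o'=x_2$. There is no heavy axis and the terminals are pairwise nonadjacent, so (N1) holds.

The graph is simple and $k$-regular on $2k+1$ vertices. It has no clique of size four: a clique contains at most one terminal and two core vertices, and $\mathsf r$ has no core neighbour.

If $2\le|P|\le k-1$, then $\partial P\ge|P|(k+1-|P|)\ge2k-2$. If $|P|=k$, at most two vertices of $P$ are adjacent to all the others in $P$. Such a vertex has one neighbour outside $P$, and every other vertex of $P$ has at least two. Again $\partial P\ge2k-2$. By complementation, $\partial P\ge2k-2$ for every nonempty proper $P$, except that $\partial P=k$ when $P$ or $P^c$ is a singleton. This proves (N2).

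For (N3), use $\partial A+w(R,C)=\frac12(\partial A+\partial R+\partial C)$. If at most one part is a singleton, this is at least $(5k-4)/2\ge2k$. If two parts are singletons, they are two of $o,o',\mathsf r$, or they are $\mathsf r$ and a core vertex. In either case they are nonadjacent, so their $2k$ edges are distinct and all are cut.

*General models, step 1: a graph with no short cycles.* Fix a large integer $D$. Consider the words of length at most $D$ in the letters $1,\dots,d$ with no two consecutive letters equal. Let $\gamma_j$ delete a final letter $j$ if there is one. Otherwise let it append $j$ if the length permits, and fix the word if not.

These maps are involutions and generate a finite group $G$. A product of between one and $D$ generators, with no two consecutive ones equal, moves the empty word. Hence the Cayley graph $H$, with edges $\{x,x\gamma_j\}$ labelled by axis $j$, has girth greater than $D$.

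*Step 2: sets with small boundary.* Put $b=3k$, and choose $\ell$ with $2^\ell\ge8b(2\ell+1)$. Take $D\ge2\ell$. We claim that if $0<|P|\le|G|/2$ and $P$ has at most $b$ boundary edges in $H$, then

$$|P|\le4\ell b. \tag{A.1}$$

We use the averaging argument of [7]. Let $B_\rho$ be the ball of radius $\rho$ about the identity, and take the least $\rho$ with $|B_\rho|\ge2|P|$. Telescoping over generators gives $|Ph\setminus P|\le\rho b$ for $h\in B_\rho$. For each $x\in P$, at least half of these $h$ satisfy $xh\notin P$. Averaging over $h$ yields $|P|\le2\rho b$, and hence $|B_{\rho-1}|<4\rho b$.

Suppose $\rho\ge2\ell+1$. By minimality, there is a geodesic of length $\rho$ from the identity. Along it, $B_{\rho-1}$ contains $\lfloor\rho/(2\ell+1)\rfloor$ disjoint balls of radius $\ell$. Each has at least $2^\ell$ vertices, because $d\ge3$ and the girth exceeds $2\ell$. Thus $|B_{\rho-1}|\ge4\rho b$, a contradiction. So $\rho\le2\ell$, which proves (A.1).

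*Step 3: attaching the open vertex.* Put $s=4\ell b+k+1$, which does not depend on $D$.

- If $k$ is even, delete $k/2$ edges labelled 1 and join their $k$ endpoints to $\mathsf r$.
- If $k$ is odd, subdivide $k$ edges labelled 2. Each new vertex uses its tied axes 2 and 3 for the two halves, and is joined to $\mathsf r$ along axis 1.

Call the resulting network $\Gamma$. Take $D$ large, and choose the modified edges and $o,o'$ far apart in $H$. Then $\Gamma$ has more than $3s$ vertices and $\Gamma-\mathsf r$ has girth greater than $s$. Moreover, the terminals and $o,o'$ are at pairwise distance greater than $s$ in $\Gamma-\mathsf r$. For the two ends of a deleted edge, this follows from the girth of $H$. In particular, (N1) holds and $o,o'$ lie in the core.

Call a set *small* if it has at most $s$ vertices. If $\partial P<2k$ in $\Gamma$, then $P\cap G$ has at most $3k$ boundary edges in $H$. By (A.1), either $P$ or $P^c$ is small.

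Let $P$ be small, and let $U$ range over the connected components of $P\setminus\{\mathsf r\}$. Each $U$ is a tree and contains at most one vertex among the terminals, $o$ and $o'$. Since the model is balanced,

$$\partial U=\kappa+\sum_{e\text{ within }U}(\kappa-2w_e)\ge\kappa, \tag{A.2}$$

where $w_e$ is the weight of $e$. Let $t(U)\in\{0,1\}$ count the terminals in $U$. Then

$$\partial P=\begin{cases}\sum_U\partial U,&\mathsf r\notin P,\\[2pt] k+\sum_U\big(\partial U-2t(U)\big),&\mathsf r\in P.\end{cases} \tag{A.3}$$

Every summand is positive. Thus every nonempty small set has boundary at least $k$, and (N2) follows.

*Step 4: condition (N3).* Suppose a partition as in (N3) has $\partial A+w(R,C)<2k$. Each part has boundary less than $2k$, and the three parts cannot all be small. Hence the union $Q$ of two of them is small, and $\partial Q<2k$.

If $Q$ contained two of $o,o',\mathsf r$, then (A.2) and (A.3) would give $\partial Q\ge2k$. The only remaining possibility is that $o,o'\in A$, $Q=R\cup C$, and $C$ contains a core vertex $x$. Let $U$ be the component of $Q\setminus\{\mathsf r\}$ containing $x$.

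If $U$ contains no terminal, then $\partial Q\ge k+\kappa\ge2k$, a contradiction. Suppose $U$ contains a terminal $t$. Heavy edges form a matching and $x$ is not in the cap of $t$. The path from $t$ to $x$ therefore has an edge of weight less than $\kappa/2$. So $\partial U\ge\kappa+1$, and

$$\partial A=\partial Q\ge k+\kappa-1.$$

The path from $\mathsf r$ through $t$ to $x$ lies in $Q$ and runs from $R$ to $C$, so $w(R,C)\ge1$. This gives $\partial A+w(R,C)\ge2k$, again a contradiction. □

**Proof of Theorem 2.1.** We analyze Algorithm 1. If $\lambda=0$, the output is standard Gaussian conditionally on $M$, which proves the first assertion.

Now fix the factors and write $v=v_1$. In this proof, $\lambda$ and $\tau$ denote the parameters of one clone, which are the original ones divided by $\sqrt L$.

*Step 1: the norm of $M$.* Apply Lemma 2.2 to $F_o$ with $p=\lceil\log n\rceil$, so that $n^{1/p}\le e$. By (N2),

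$$\partial A+2w(R,C)=\partial R+\partial C\ge2k.$$

Consequently,

$$\mathbf E\|\beta F_o\|_2\lesssim\beta(\log n)^{L/2}n^{(\omega-k)/2}=(\log n)^{-L/2}\to0.$$

The replacement of $M$ by zero thus has probability $o(1)$. Up to this error, $\mathcal A_M(X_o)$ has the law of $\beta F_o(\lambda S)+W$, with $W$ independent of the other clones.

*Step 2: removing the noise in the core.* List the core as $x_1=o,\ x_2=o',\ x_3,\dots,x_q$. Let $m_j$ be $\beta$ times the value of the network with $\lambda S$ at $x_1,\dots,x_j$ and with the clones elsewhere. Step 1 produced $m_1+W$. For $j\ge2$,

$$m_{j-1}=m_j+\beta F_{x_j}Z_{x_j},$$

where $F_{x_j}$ has $\lambda S$ at $x_1,\dots,x_{j-1}$. The noise $Z_{x_j}$ is independent of $(m_j,F_{x_j})$.

Apply Lemma 1.2(2) conditionally on this pair, and then Lemma 2.2 with $p=2$ and $A_0=\{x_1,\dots,x_{j-1}\}$. Every partition in the maximum is covered by (N3). Hence

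$$\begin{aligned}\mathrm{TV}(m_{j-1}+W,\,m_j+W)&\le\beta^2\,\mathbf E\|F_{x_j}\|_{S_4}^2\\ &\lesssim\beta^2n^{\omega}\max_{(A,R,C)}n^{-(\partial A+w(R,C))/2}\le\beta^2n^{\omega-k}=\theta^2.\end{aligned} \tag{A.4}$$

There are boundedly many steps, so we may replace $m_1$ by $m_q$.

*Step 3: the caps.* Every core vertex now carries $\lambda S$. By (N1), the network factors over the caps. Since $2\omega=L\kappa+k$,

$$m_q=\mu_0\,y_1\otimes\cdots\otimes y_k,\qquad \mu_0=\beta\lambda^L=\theta\tau^Ln^{k/4}.$$

Here $y_i$ is the $i$th cap, contracted with the true factors along its edges to the core and divided by $\lambda$ for each of its vertices. The vectors $y_i$ are independent.

If there is no heavy axis, then $y_i=v+\delta g_i$ with $g_i\sim\mathcal N(0,I_n)$ and $\delta=1/\lambda$.

If axis $h$ is heavy, the partner of the terminal passes it the vector $z=\lambda v_h+\xi$, where $\xi\sim\mathcal N(0,I_{\sqrt N})$. Then

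$$y_i=\Big(1+\frac{\langle v_h,\xi\rangle}{\lambda}\Big)v+\frac{\|z\|}{\lambda^2}\,g_i,$$

with $g_i\sim\mathcal N(0,I_n)$ independent of $z$. In this case put $\delta=\lambda^{-2}(\lambda^2+\sqrt N)^{1/2}$. Gaussian concentration gives $\|z\|=\lambda^2\delta+O_P(1)$. Since $\lambda\gtrsim\sqrt n$, it follows that $\|y_i-v-\delta g_i\|=O_P(1/\lambda)$.

In both cases, $1/\lambda\le\delta\le2\tau^{-2}n^{-\kappa/4}$. Using $\tau\gtrsim n^{-1/10}$, $L\ge6$ and $\kappa\ge k\ge3$, we obtain

$$\delta\sqrt n\to0,\qquad \mu_0\delta\lesssim\theta n^{(k-\kappa)/4},\qquad \mu_0\delta^2\sqrt n\lesssim\theta,\qquad \mu_0\delta^3n^{3/2}\lesssim\theta. \tag{A.5}$$

Replacing every $y_i$ by $v+\delta g_i$ changes the mean by $O_P(\mu_0/\lambda)=o_P(1)$. By Lemma 1.2(1), $\mathcal A_M(X_o)$ is therefore within $o(1)$ in total variation of

$$\mu_0\,(v+\delta g_1)\otimes\cdots\otimes(v+\delta g_k)+W. \tag{A.6}$$

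*Step 4: the case $\kappa>k$.* Remove the vectors $g_i$ from (A.6) one at a time. Given the others, $g_i$ enters through a linear map with $n$ equal singular values of size $O_P(\mu_0\delta)$. By Lemma 1.2(2) and (A.5), the conditional cost in total variation is $O_P(\mu_0^2\delta^2\sqrt n)=O_P(\theta^2)$. We reach $\mu_0v^{\otimes k}+W$, whose law is unchanged by $\mathcal A_{\rm Sym}$. This proves the theorem with $\mu=\mu_0$ and $\sigma=0$.

*Step 5: the case $\kappa=k$.* Put

$$\bar g=\frac1k\sum_ig_i,\qquad h_i=g_i-\bar g,\qquad \bar y=v+\delta\bar g,\qquad u=\bar y/\|\bar y\|.$$

Expand the symmetrized mean of (A.6) about $\bar y$. The linear term vanishes because $\sum_ih_i=0$. The same identity simplifies the quadratic term, giving

$$\mu_0\,\mathrm{Sym}\bigotimes_{i=1}^k(\bar y+\delta h_i)=\mu_0\bar y^{\otimes k}-\frac{\mu_0\delta^2}{2}\sum_{i=1}^k\mathrm{Sym}\big(h_i\otimes h_i\otimes\bar y^{\otimes(k-2)}\big)+\mathcal R. \tag{A.7}$$

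By (A.5), $\|\mathcal R\|=O_P(\mu_0\delta^3n^{3/2})=o_P(1)$, so Lemma 1.2(1) removes $\mathcal R$.

An orthogonal change of variables gives $\sum_ih_i\otimes h_i=\sum_{l=1}^{k-1}z_l\otimes z_l$. Here the $z_l$ are independent standard Gaussian vectors, independent of $\bar g$. The middle term of (A.7) is thus $\sum_laB(z_l\otimes z_l)$, where

$$a=-\tfrac12\mu_0\delta^2\|\bar y\|^{k-2},\qquad B(Y)=\mathrm{Sym}\big(Y\otimes u^{\otimes(k-2)}\big).$$

We have $\|B\|_2\le1$, and $a^2n=o_P(1)$ by (A.5). Applying Lemma 1.2(3) conditionally, $k-1$ times, removes this term.

Finally, $\|\bar y\|^2=1+\delta^2n/k+O_P(\delta)$. Set

$$\mu=\mu_0(1+\delta^2n/k)^{k/2},\qquad\sigma=\delta/\sqrt k.$$

Then $\|\mu_0\bar y^{\otimes k}-\mu u^{\otimes k}\|=O_P(\mu_0\delta)=o_P(1)$. One more use of Lemma 1.2(1) gives (2.1), and (2.2) follows from (A.5). None of the bounds depends on the factors. □

**Proof of Theorem 3.1.** Given a symmetric instance of order $k$, group its axes into blocks of sizes $w_1,\dots,w_d$. For each class, draw an independent Haar orthogonal matrix and apply it to every axis in that class. The noise remains standard Gaussian, and the factors of different classes become independent and uniform. This is exactly an instance of the given model, with the same $\lambda$. An estimate of its first factor can be rotated back.

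Conversely, apply Theorem 2.1 to the given model at $\tau=n^{-\varepsilon'}$. Since $L\varepsilon'<\varepsilon$, we have $\mu\ge n^{k/4-\varepsilon}$ for large $n$. Weaken the output to exactly this strength.

Pure noise is mapped to pure noise. Under the alternative, $u$ is uniform, because $v_1$ is uniform and (2.1) is rotationally equivariant. Thus detection transfers. The pair $(v_1,T)$ is also within $o(1)$ in total variation of a pair in which $T$ is an exact symmetric instance with spike $u$, and $\|u-v_1\|=o_P(1)$. Thus both kinds of recovery transfer.

Corollaries 3.1.1 and 3.1.2 follow because the models they list are admissible. □

**Proof of Theorem 3.2.** The symmetric model of order $\kappa$ is balanced, and hence admissible for order $k$. Theorem 2.1 holds uniformly over the factor, with $u=v_1$. Weaken its output as in the preceding proof. □

**Proof of Theorem 4.1.** Before running the given algorithm, apply an independent Haar rotation to each class of axes. Afterwards, undo the first rotation on its output. The guarantee is unchanged.

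Let $\Psi(X)=\mathbf E[yy^\top\mid X]$. This matrix is positive semidefinite and has trace one. Rotating the classes of $X$ conjugates $\Psi(X)$ by the rotation of the first class.

*Step 1: the low-degree parts of $\Psi$.* Let $\Psi_m$ be the degree-$m$ part of its Hermite expansion under pure noise. We claim that for every fixed $m$,

$$\mathbf E\|\Psi_m(Z)\|_F^2\le n^{-1+o(1)}. \tag{A.8}$$

For $m=0$ this holds because $\Psi_0=I/n$. For $m\ge1$, write $Z=m^{-1/2}(Z_1+\cdots+Z_m)$ with independent standard Gaussian tensors $Z_i$, and put

$$J=\mathbf E\big[\Psi(Z)\otimes Z_1\otimes\cdots\otimes Z_m\big].$$

By Gaussian integration by parts, $m^{m/2}\,\mathbf E[Z_1\otimes\cdots\otimes Z_m\mid Z]$ is the $m$th Hermite tensor of $Z$. Hence $\mathbf E\|\Psi_m(Z)\|_F^2=(m^m/m!)\|J\|^2$.

The tensor $J$ has $2+km$ slots, of which the first two belong to the class of axis 1. It is invariant under one orthogonal group for each class. By the first fundamental theorem for the orthogonal group [10, Section 5.3], such invariants are spanned by the tensors $\Pi$ that pair the slots within each class and place a Kronecker delta on each pair. If no such pairing exists, then $J=0$.

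Put $\omega=1+km/2$. Each pairing tensor has squared norm $n^\omega$, and two distinct ones have inner product between zero and $n^{\omega-1}$. Their number is bounded. For large $n$, it follows that

$$\|J\|^2\le2n^{-\omega}\sum_\Pi\langle J,\Pi\rangle^2. \tag{A.9}$$

Each pairing is a network with $m$ tensor vertices, total weight $\omega$, and two open vertices $\mathsf r,\mathsf c$ of degree one. Let $F$ be its value on $Z_1,\dots,Z_m$. Since $\Psi$ is positive semidefinite with trace one,

$$|\langle J,\Pi\rangle|=|\mathbf E\langle\Psi(Z),F\rangle|\le\mathbf E\|F\|_2.$$

The vertices $\mathsf r$ and $\mathsf c$ lie in the same component. Suppose not, and let the component of $\mathsf r$ have $j$ tensor vertices. Let $d_1,d_2,\dots$ be the class sizes, with $d_1$ for the class of axis 1. Counting half-edges shows that $jd_1+1$ and all $jd_l$, $l\ge2$, are even. Thus $j$ and $d_1$ are odd and every other $d_l$ is even. The model would then be traceable, contrary to assumption.

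Consequently $w(R,C)\ge1$ whenever $R\ni\mathsf r$ and $C\ni\mathsf c$ partition the vertices. Lemma 2.2, with $\tau=0$ and $p=\lceil\log n\rceil$, gives $\mathbf E\|F\|_2\le n^{(\omega-1)/2+o(1)}$. Substituting into (A.9) proves (A.8).

*Step 2: the test.* Choose $0<\varepsilon_0<\min(\varepsilon,\eta/2)$. Put $\lambda_0=n^{k/4-\varepsilon_0}$ and $\rho=n^{\varepsilon_0-\varepsilon}$. From an instance at $\tau=n^{-\varepsilon_0/2}$, cloning and weakening give two copies $X,X'$ of strength $\lambda_0$.

Run the algorithm on $n$ versions of $\mathcal A_{\rho I}(X)$, using fresh randomness each time. Let $\widehat\Psi$ be the average of the resulting matrices $yy^\top$.

Under the null, weakening multiplies $\Psi_m$ by $\rho^m$. Choose a constant $m_0$ with $\rho^{2m_0}\le1/n$. Using (A.8) for $m<m_0$, and $\sum_m\mathbf E\|\Psi_m\|_F^2\le1$ for the rest,

$$\mathbf E\|\widehat\Psi\|_F^2\le\frac1n+\sum_{m\ge0}\rho^{2m}\,\mathbf E\|\Psi_m\|_F^2\le n^{-1+o(1)}. \tag{A.10}$$

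Under the alternative, each run succeeds with probability $1-o(1)$. By Markov's inequality, at least half succeed with probability $1-o(1)$. On that event,

$$v_1^\top\widehat\Psi v_1\ge\tfrac12n^{-1+2\eta}. \tag{A.11}$$

Let $Y$ be the $n\times n^{k-1}$ unfolding of $X'$ along axis 1, and put $\Delta=\langle\widehat\Psi,YY^\top\rangle-n^{k-1}$. Declare that a spike is present if

$$\|\widehat\Psi\|_F>n^{-1/2+\eta/4}\qquad\text{or}\qquad\Delta>n^{k/2-1+\eta/2}.$$

By (A.10), the first event has probability $o(1)$ under the null. Suppose it does not occur, and condition on $\widehat\Psi$ and the factors.

The mean of $\Delta$ is $a=0$ under the null and $a=\lambda_0^2\,v_1^\top\widehat\Psi v_1$ under the alternative. Since $\widehat\Psi^2\preceq\widehat\Psi$, its variance is at most

$$2n^{k-1}\|\widehat\Psi\|_F^2+4a\le2n^{k-2+\eta/2}+4a.$$

Under the alternative, (A.11) gives $a\ge\frac12n^{k/2-1+\eta}$. Chebyshev's inequality now shows that both error probabilities tend to zero. □

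**Proof of Corollary 4.1.1.** Suppose such a map exists. Trace out axes $2,\dots,k'$ of its output in pairs. Up to $o(1)$ in total variation, jointly with $v_1$, this gives

$$z=\mu u+n^{(k'-1)/4}g,$$

where $g\sim\mathcal N(0,I_n)$ is independent of $(u,v_1)$.

Since $\varepsilon'<1/4$, we have $\mu/n^{(k'-1)/4}\to\infty$. With probability $1-o(1)$, therefore, $|\langle z,v_1\rangle|\ge c\mu/2$ and $\|z\|\le\mu+2n^{(k'+1)/4}$. The unit vector $z/\|z\|$ then has overlap at least a constant times $n^{-1/4-\varepsilon'}$ with $v_1$. Theorem 4.1 applies with any $0<\eta<1/4-\varepsilon'$, contradicting the assumed hardness. □
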